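\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Sparsity and stability of multilevel Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilevel Gaussian system consists of Gaussians with scattered centers whose shape parameter grows from one level to the next, as in residual correction methods. We determine when all levels together are well conditioned. Suppose that consecutive shape parameters differ by at least a factor $b_0$, which depends only on the dimension. Then the condition number of the full system stays bounded, whatever the number of levels, if and only if the centers of each level are separated and the system is sparse in the sense of Carleson's packing condition. For fixed separation, the condition number is at most exponential in the packing constant, which is sharp, and hence at most polynomial in the number $n$ of Gaussians. As consequences, no nonzero function in the native space of a sufficiently wide Gaussian is approximated faster than a fixed power of $n$, and Carleson's interpolation theorem holds in every dimension for bounded solutions of the heat equation at sufficiently lacunary times. The main tool is a Jensen-type inequality for Gaussian sums with arbitrary coefficients.
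\end{abstract}

\section{Introduction}
\label{s1}

Radial basis functions are a standard tool for fitting scattered data in several variables. With a single shape parameter, accuracy is paid for by ill-conditioning \cite{Sch}. Multilevel methods \cite{FI,Wen} therefore correct the residual with narrower and narrower kernels, and their adaptive versions \cite{AIMW,Kem,LR} place the narrow kernels only where they are needed. The sparse residual tree of Xu and Luo \cite{XL} does this with Gaussians. Its aim is an approximation that is sparse, stable and exponentially accurate at the same time.

In these methods, stability means that each single correction is well conditioned. This does not prevent different levels from cancelling each other, so a small approximant may still have large coefficients. Three questions arise:
\begin{itemize}
\item When is the whole family of Gaussians well conditioned, independently of its depth?
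\item How large can the condition number be for $n$ Gaussians on well-conditioned levels?
\item Can well-conditioned levels deliver exponential accuracy?
\end{itemize}

We answer all three for systems on $\R^d$ whose shape parameters grow by at least a factor $b_0=b_0(d)$ per level. The answers involve two numbers. The \emph{separation} $q$ is the least distance between centers of one level, measured in units of the kernel width. The \emph{packing constant} $A$ measures sparsity; for a tree of cubes it is controlled by the largest mean depth of a subtree. The condition number $\kappa$ of the Gram matrix of all $n$ normalized Gaussians satisfies
\begin{equation}\label{main}
c(d)\max(A,q^{-2})\leqslant\kappa\leqslant e^{C(d,q)A}\leqslant(n+1)^{C'(d,q)}
\end{equation}
(Theorem \ref{stab} and Corollary \ref{cond}). So, for separated levels, sparsity and stability are equivalent. The answer to the third question is negative: the error cannot decay faster than a fixed power of $n$, however the centers and coefficients are chosen (Theorem \ref{sat}).

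For one level, the role of separation has been known since Narcowich and Ward \cite{NW}. The multilevel condition estimates in \cite{AIMW,AKMW,Wen} concern the individual level matrices. Hubbert and Levesley \cite{HL} obtained faster than algebraic convergence for multilevel Gaussian convolution, where the centers form a continuum. The closest relatives of \eqref{main} belong to function theory. Concentric Gaussians are essentially covered by the theorem of Gurariy and Matsaev \cite{GM} on lacunary powers. For Cauchy kernels, the equivalence of stability with separation and packing is Carleson's interpolation theorem \cite{Car}, and Garnett \cite{Gar} proved it for Poisson kernels when $d=1$. For Poisson kernels with $d\geqslant2$, Carleson and Garnett \cite{CG} deduced from the two conditions only that the system splits into finitely many stable parts; see also \cite[Section 6]{BN}. We know of no earlier characterization for Gaussians in any dimension.

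The upper bound in \eqref{main} is not a perturbation result. The number $q$ may be small and $A$ large, and for fixed $A$ the centers may become dense as the depth grows. Moreover, a narrow Gaussian with a huge coefficient is felt far beyond its width. We therefore measure a sum $F$ by $\int\log^+|F|$, and we show that adding Gaussians can lower this quantity by at most a constant times the volume they occupy, whatever their coefficients (Theorem \ref{jensen}). This takes the place of Jensen's formula for rational functions. It rests on the fact that a narrow Gaussian grows faster in imaginary directions than any sum of wider ones.Two limitations should be kept in mind. First, the ratio $b_0$ produced by the proof is large, although it is independent of $q$, $A$ and the depth. A large ratio between levels is also assumed in the convergence theory of \cite{Wen}. Second, we add the Gaussians globally, as in \cite{FI}, whereas the tree of \cite{XL} cuts each correction off at the boundary of its cell.

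Section \ref{s2} collects two classical estimates. Section \ref{s3} defines the systems, and section \ref{s4} proves the Jensen inequality. Stability, error bounds and interpolation are treated in section \ref{s5}. Section \ref{s6} gives examples and section \ref{s7} concludes.

\section{Notation and Preliminaries}
\label{s2}

The letters $c,C$ denote positive constants depending only on $d\geqslant1$. Further dependence is shown by subscripts, as in $C_q$. These constants may change from line to line. We write $t_+=\max(t,0)$ and $\log^+t=(\log t)_+$. Integrals without a domain are over $\R^d$.

For $z=x+iv\in\C^d$ let $z\cdot z=\sum z_k^2$ and $|z|^2=|x|^2+|v|^2$. The Gaussian with shape parameter $\delta>0$ and center $a\in\R^d$ is the entire function
\[
g_{\delta,a}(z)=e^{-\delta^2(z-a)\cdot(z-a)},\qquad
|g_{\delta,a}(x+iv)|=e^{\delta^2|v|^2-\delta^2|x-a|^2}.
\]
Its native space $\mathcal N_\delta$ consists of the $f\in L_2(\R^d)$ with $\int|\hat f(\omega)|^2e^{|\omega|^2/(4\delta^2)}\ud\omega<\infty$. By the Cauchy--Schwarz inequality, such an $f$ is entire and
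\begin{equation}\label{native}
|f(x+iv)|\leqslant C_{f,\delta}\,e^{2\delta^2|v|^2}.
\end{equation}

A set $X$ is \emph{$q$-separated} if distinct points of $X$ have distance at least $q$. Then $\sum_{a\in X}e^{-\varepsilon|x-a|^2}\leqslant C_{q,\varepsilon}$ for all $x$. We shall also use the elementary inequality
\begin{equation}\label{elem}
|x'-a|^2\geqslant\tfrac23|x-a|^2-2|x-x'|^2 .
\end{equation}
By Vitali's covering lemma, concentric dilation of finitely many balls by a factor $s\geqslant1$ satisfies
\begin{equation}\label{dil}
\Big|\bigcup sB_k\Big|\leqslant(3s)^d\Big|\bigcup B_k\Big|.
\end{equation}

The next two lemmas are classical in nature, and we prove the forms that we need.

\begin{lem}\label{psh}
Let $u\leqslant0$ be plurisubharmonic in the polydisc $\max|z_k|<5\rho$, and let $u(z_*)\geqslant-m$ for some $|z_*|\leqslant\rho$. Put $Q=[-\rho,\rho]^d$. Then $\int_Qu^2\leqslant Cm^2|Q|$. If $u$ is continuous and $0<r\leqslant1$, then also
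\[
\int_Q\Big(\sup_{|z-x|\leqslant r\rho}u(z)-u(x)\Big)\ud x\leqslant Cm\sqrt r\,|Q|.
\]
\end{lem}

\begin{proof}
Take $\rho=1$. For $d=1$ we use only the disc $|z|<4$. There $-u$ is the sum of a nonnegative harmonic function and the Green potential of a measure $\mu$ \cite[Section 4.5]{Ran}. Evaluation at $z_*$ gives $\mu(\{|\xi|\leqslant3\})\leqslant Cm$. Apply Harnack's inequality to the harmonic function plus the potential of the rest of $\mu$. This shows that, on $|z|\leqslant2$,
\[
u(z)=\int_{|\xi|\leqslant3}\log|z-\xi|\ud\mu(\xi)+h(z),\qquad|h|+|\nabla h|\leqslant Cm .
\]
The first estimate follows from Minkowski's inequality. The second follows from $\log(1+r/|x-\xi|)\leqslant(r/|x-\xi|)^{1/2}$.

For $d>1$, the first estimate is obtained by applying the case $d=1$ in each variable in turn. For the second, let $u_k(z)$ be the supremum of $u$ when each of the first $k$ coordinates of $z$ is moved by at most $r$. These functions are continuous and plurisubharmonic in the polydisc of radius $4$, and $u=u_0\leqslant u_k\leqslant0$. Apply the case $d=1$ to $u_{k-1}$ in the $k$th variable, and average over base points in $[-1,1]$. We get
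\[
\int_Q(u_k-u_{k-1})\leqslant C\sqrt r\int_Q|u_{k-1}|\leqslant C\sqrt r\int_Q|u|\leqslant Cm\sqrt r .
\]
Summation over $k$ completes the proof.
\end{proof}

The second lemma uses the averaging method of Ingham \cite{Ing}.

\begin{lem}\label{ingham}
Let $G=\sum_{a\in X}\alpha_ag_{1,a}$, where $X$ is finite and $q$-separated. There is $\rho_q=C/q$ such that, for all $x,v_0\in\R^d$, some $v$ with $|v-v_0|\leqslant\rho_q$ satisfies
\[
|G(x+iv)|\geqslant\tfrac12e^{|v|^2}\max_{a\in X}|\alpha_a|e^{-|x-a|^2}.
\]
\end{lem}

\begin{proof}
Let the maximum be attained at $a_*$. We have
\[
e^{-|v|^2+2iv\cdot(x-a_*)}G(x+iv)=\sum_a\alpha_ae^{-|x-a|^2}e^{2iv\cdot(a-a_*)}.
\]
Average this against a fixed smooth probability density on the unit ball, rescaled to the ball $B(v_0,\rho)$. The term $a_*$ is unchanged. Every other term acquires a factor of modulus at most $C(\rho|a-a_*|)^{-d-1}$. These factors sum to at most $C(\rho q)^{-d-1}$, which is below $1/2$ for $\rho=\rho_q$.
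\end{proof}

\section{Sparse multilevel system}
\label{s3}

\subsection{Levels and packing constant}

\begin{defn}
Let $b\geqslant2$ and $0<q\leqslant1$. A multilevel system with ratio $b$ and separation $q$ is a nonempty family $g_{j,a}=g_{\delta_j,a}$, $0\leqslant j\leqslant L$, $a\in X_j$, where $\delta_{j+1}\geqslant b\delta_j$ and each $X_j\subset\R^d$ is finite and $(q/\delta_j)$-separated. Its size is $n=\sum_j\#X_j$, and its packing constant is
\[
A=\sup_{x\in\R^d,\ r>0}\ r^{-d}\sum_{j:\ \delta_j^{-1}\leqslant r}\delta_j^{-d}\,\#\{a\in X_j:|a-x|\leqslant r\}.
\]
\end{defn}

The sets $X_j$ need not be nested or quasi-uniform. We always have
\begin{equation}\label{Alog}
1\leqslant A\leqslant C_q\log(n+1).
\end{equation}
Indeed, number the levels with $\delta_j^{-1}\leqslant r$ by $k=0,1,\dots$. The $k$th of them contributes at most $\min(C_q,n2^{-kd})$.

For coefficients $\alpha=(\alpha_{j,a})$ and $1\leqslant p<\infty$, we write
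\[
F=\sum_{j,a}\alpha_{j,a}g_{j,a},\qquad
\Theta(x)=\sum_{j,a}|\alpha_{j,a}|e^{-\delta_j^2|x-a|^2/4},\qquad
\|\alpha\|_p^p=\sum_{j,a}\delta_j^{-d}|\alpha_{j,a}|^p .
\]
The size of a function near one Gaussian is measured by the local mean
\[
m_{\delta,a}(\psi)=\Big(\delta^d\int|\psi(x)|^{1/2}e^{-\delta^2|x-a|^2/2}\ud x\Big)^2 .
\]

\subsection{Embedding estimates}

The packing constant enters through Carleson's embedding argument. Let $B_{j,a}$ be the ball with center $a$ and radius $1/\delta_j$.

\begin{lem}\label{embed}
For measurable $\psi\geqslant0$ and $1\leqslant p<\infty$,
\begin{align}
\sum_{j,a}\delta_j^{-d}\inf_{B_{j,a}}\psi&\leqslant CA\int\psi,\label{e1}\\
\Big(\sum_{j,a}\delta_j^{-d}m_{\delta_j,a}(\psi)^p\Big)^{1/p}&\leqslant C_pA^{1/p}\|\psi\|_{L_p},\label{e2}\\
\|F\|_{L_p}\leqslant\|\Theta\|_{L_p}&\leqslant C_pA^{1-1/p}\|\alpha\|_p.\label{e3}
\end{align}
\end{lem}

\begin{proof}
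Among the balls on which $\inf\psi>t$, select disjoint ones greedily by decreasing radius. Each of the balls then meets a selected ball that is at least as large. By the definition of $A$, their numbers $\delta_j^{-d}$ sum to at most $CA|\{\psi>t\}|$. Integration in $t$ gives \eqref{e1}.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator. Since $m_{\delta_j,a}(\psi)\leqslant C\inf_{B_{j,a}}(\mathcal M\psi^{1/2})^2$, \eqref{e2} follows from \eqref{e1} and the maximal theorem in $L_{2p}$. Estimate \eqref{e3} is clear for $p=1$. For $p>1$ it follows by duality from
\[
\int\Theta\psi\leqslant C\sum_{j,a}\delta_j^{-d}|\alpha_{j,a}|\inf_{B_{j,a}}\mathcal M\psi ,
\]
using H\"older's inequality, \eqref{e1} and the maximal theorem.
\end{proof}

\section{Logarithmic mass of residuals}
\label{s4}

\subsection{Complex envelopes}

Let $\E_\sigma$ be the space of entire functions $F$ such that $|F(x+iv)|\leqslant C_Fe^{\sigma|v|^2-c_F|x|^2}$ for some positive $C_F,c_F$. It contains $g_{\delta,a}$ when $\delta^2\leqslant\sigma$. For $F\in\E_\sigma$, $\tau\geqslant\sigma$ and $x\in\R^d$, define the sup-convolution
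\[
S_\tau F(x)=\sup_{z\in\C^d}\big(\log^+|F(z)|-\tau|z-x|^2\big),
\]
and put
\[
I(F)=\int\log^+|F|,\qquad E_\tau(F)=\int S_\tau F .
\]
The function $S_\tau F$ is bounded, lower semicontinuous and compactly supported. It decreases in $\tau$ and is at least $\log^+|F|$. The triangle inequality gives
\begin{equation}\label{shift}
S_{2\tau}F(x)\leqslant S_\tau F(x')+2\tau|x-x'|^2 .
\end{equation}

We call $E_\tau(F)-I(F)$ the \emph{defect} of $F$ at scale $\tau$. It decays when the scale is refined.

\begin{lem}\label{zoom}
There is $C_0=C_0(d)$ such that, for $F\in\E_\tau$ and $\lambda\geqslant8$,
\[
E_{\lambda\tau}(F)-I(F)\leqslant C_0\lambda^{-1/5}\big(E_\tau(F)-E_{8\tau}(F)\big).
\]
\end{lem}

\begin{proof}
Let $u=\log^+|F|$, which is continuous and plurisubharmonic. Fix $x$, and put
\[
N=S_{2\tau}F(x)-S_{4\tau}F(x),\qquad\rho=\sqrt{N/\tau}.
\]
The supremum defining $S_{4\tau}F(x)$ is attained at some $z_*$, and comparison with $S_{2\tau}F(x)$ gives $2\tau|z_*-x|^2\leqslant N$. If $N=0$, then $z_*=x$ and hence $S_{\lambda\tau}F(x)=u(x)$.

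Suppose $N>0$, and put $M=S_{2\tau}F(x)+50dN$. Then $u\leqslant M$ on the polydisc of radius $5\rho$ about $x$, while $u(z_*)\geqslant M-(50d+1)N$. So Lemma \ref{psh} applies to $u-M$ on $Q=x+[-\rho,\rho]^d$, with $m=CN$. Let $r=\lambda^{-2/5}$. For $x'\in Q$ and $|z-x'|\geqslant r\rho$, \eqref{shift} yields
\[
u(z)-\lambda\tau|z-x'|^2\leqslant S_{4\tau}F(x')-(\lambda-4)r^2N\leqslant M-\tfrac12\lambda r^2N .
\]
Since $(y-s)_+\leqslant y^2/s$ for $s>0$, we obtain
\[
S_{\lambda\tau}F(x')-u(x')\leqslant\Big(\sup_{|z-x'|\leqslant r\rho}u(z)-u(x')\Big)+\frac{2(M-u(x'))^2}{\lambda r^2N}.
\]
By Lemma \ref{psh}, the mean of the right side over $Q$ is at most $C\lambda^{-1/5}N$.

On the other hand, for $|x'-x|\leqslant\rho/5$, two applications of \eqref{shift} give
\[
S_\tau F(x')-S_{8\tau}F(x')\geqslant N-10\tau|x-x'|^2\geqslant N/2 .
\]
Therefore
\[
\int_{B(x,\rho)}(S_{\lambda\tau}F-u)\leqslant C\lambda^{-1/5}\int_{B(x,\rho/5)}(S_\tau F-S_{8\tau}F).
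\]
The radii $\rho=\rho(x)$ are bounded. Vitali's lemma provides disjoint balls $B(x_k,\rho_k/5)$ whose fivefold dilates cover $\{N>0\}$. Summing over them proves the lemma.
\end{proof}

\subsection{Adding one level}

We fix three constants that depend only on $d$. Let $c_0=(3\sqrt5)^{-d}$. Choose $T\geqslant16$ and then $b_1\geqslant12$ so that
\begin{equation}\label{constants}
C_0(T/2)^{-1/5}\leqslant\frac{c_0}{16},\qquad
12TC_0(b_1^2/16)^{-1/5}\leqslant\frac{c_0}{16}.
\end{equation}
The quantity that we follow through the levels is
\[
\Psi_\tau(F)=I(F)-12T\big(E_\tau(F)-I(F)\big).
\]
It increases with $\tau$ and never exceeds $I(F)$.

\begin{lem}\label{step}
Let $H\in\E_{1/8}$, let $G=\sum_{a\in X}\alpha_ag_{1,a}$ with $X$ finite and $q$-separated, and let $F=H+G$. Then
\[
\Psi_{b_1^2/8}(F)\geqslant\Psi_{1/8}(H)-C_q\nu,\qquad\text{where}\quad\nu=\sum_{a\in X}\min(1,|\alpha_a|).
\]
\end{lem}

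The idea is that a Gaussian which does not rise far above $H$ can do only bounded harm. One that does rise far above $H$ increases $I$ by enough to pay for the harm it does.

\begin{proof}
We may assume that $X$ is nonempty and that all $\alpha_a\neq0$.

\emph{Step 1: heights above $H$.} On $\R^d$ put $u=\log^+|H|$, $U=S_{1/8}H$ and $D=U-u\geqslant0$. Let $h_a=\log|\alpha_a|-S_{1/4}H(a)$, and define
\[
W(x)=\max_a\big(h_a-\tfrac14|x-a|^2\big),\quad
W^*(x)=\max_a\big(h_a-\tfrac54|x-a|^2\big),\quad
R=\min(1,e^W).
\]
Write $\beta_a(x)=|\alpha_a|e^{-|x-a|^2}$ and $\Gamma=\max_a\log\beta_a$. By the definition of $S_{1/4}$ and by \eqref{shift},
\[
u(x)-\tfrac14|x-a|^2\leqslant S_{1/4}H(a)\leqslant U(x)+\tfrac14|x-a|^2 .
\]
Hence, at every $x$,
\begin{equation}\label{terms}
\Gamma\geqslant u+W^*,\qquad\log\beta_a\leqslant U+W-\tfrac12|x-a|^2 .
\end{equation}

Put $\mathcal G=\int W_+$. The set $\{W>t\}$ is obtained from the balls that form $\{W^*>t\}$ by dilating each by $\sqrt5$. So \eqref{dil} gives
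\begin{equation}\label{gain}
\int W^*_+\geqslant c_0\mathcal G .
\end{equation}
We claim that, for every $s\geqslant1$,
\begin{equation}\label{Rbound}
\int R\leqslant Cs^{-1}\mathcal G+Ce^s\nu .
\end{equation}
A center with $h_a\leqslant s$ contributes at most $Ce^{h_a}\leqslant Ce^s\min(1,|\alpha_a|)$, because $S_{1/4}H\geqslant0$. Now consider the centers with $h_a>s$, and let $W'$ be the maximum defining $W$ taken over these centers only. On the union of their balls $B(a,\sqrt{2h_a})$ we have $W\geqslant s/2$, so this union has measure at most $2\mathcal G/s$. For $t\geqslant0$, the same balls dilated by $\sqrt{2(1+t)}$ cover $\{W'>-t\}$. Thus \eqref{dil} gives
\[
\int\min(1,e^{W'})=\int_0^\infty e^{-t}\,|\{W'>-t\}|\ud t\leqslant C\mathcal G/s ,
\]
and \eqref{Rbound} follows.

In the next two steps $x$ is fixed, and the functions just defined are evaluated at $x$.

\emph{Step 2: upper bound.} By \eqref{terms} and \eqref{elem},
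\[
|G(z)|\leqslant e^{U+W+2|z-x|^2}\sum_ae^{-|x-a|^2/6}\leqslant C_qe^{U+W+2|z-x|^2}.
\]
Also $\max(1,|H(z)|)\leqslant e^{U+|z-x|^2/8}$. Therefore
\begin{equation}\label{upper}
S_2F\leqslant U+\log(1+C_qe^W)\leqslant u+D+W_++C_qR .
\end{equation}

\emph{Step 3: lower bound.} We show that
\begin{equation}\label{lower}
S_TF\geqslant u+W^*_+-\tfrac12c_0W_+-11TD-C_qR .
\end{equation}
Note first that \eqref{terms} gives
\begin{equation}\label{sum}
e^{-u}\sum_a\beta_a\leqslant C_qe^{D+W}.
\end{equation}

Suppose that $\sum\beta_a<e^u/2$. Then $W^*<0$ by \eqref{terms}, and
\[
S_TF\geqslant\log^+|F(x)|\geqslant u-2e^{-u}\sum_a\beta_a\geqslant u-\min(1,C_qe^{D+W}).
\]
The minimum is at most $D$ if $D\geqslant1$, and at most $C_qR$ otherwise. So \eqref{lower} holds.

Suppose now that $\sum\beta_a\geqslant e^u/2$. Let $\varepsilon=c_0/(20T)$. Writing $\beta_a=\beta_a^{1-\varepsilon}\beta_a^\varepsilon$ and using \eqref{terms}, we get
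\[
\tfrac12e^{U-D}\leqslant\sum_a\beta_a\leqslant C_qe^{(1-\varepsilon)\Gamma+\varepsilon(U+W)}.
\]
It follows that
\[
U-\Gamma\leqslant Y:=2(D+\varepsilon W_+)+C_q .
\]
Together with \eqref{terms}, this gives $\Gamma\geqslant u+W^*_+-Y$.

Apply Lemma \ref{ingham} with $|v_0|=\sqrt{2Y+4}+\rho_q$. We find $v$ with
\[
2Y+4\leqslant|v|^2\leqslant4Y+C_q,\qquad|G(x+iv)|\geqslant\tfrac12e^{\Gamma+|v|^2}.
\]
At this point $H$ is too small to cancel $G$, since
\[
|H(x+iv)|\leqslant e^{\Gamma+Y+|v|^2/8}\leqslant\tfrac14e^{\Gamma+|v|^2}.
\]
Hence $\log|F(x+iv)|\geqslant\Gamma$, and
\[
S_TF\geqslant\Gamma-T|v|^2\geqslant u+W^*_+-10T(D+\varepsilon W_+)-C_q'
\]
for some constant $C_q'$. If $D\geqslant C_q'$, this constant is absorbed by the term in $D$. Otherwise \eqref{sum} shows that $W\geqslant-C_q$, so that $C_q'\leqslant C_qR$. This proves \eqref{lower}.

\emph{Step 4: integration.} Let $\mathcal D=\int D=E_{1/8}(H)-I(H)$. Choose $s=s(d,q)$ in \eqref{Rbound} so large that the terms $C_qR$ in \eqref{upper} and \eqref{lower} have integral at most $c_0\mathcal G/4+C_q\nu$. With \eqref{gain} we obtain
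\begin{align*}
E_2(F)&\leqslant I(H)+2\mathcal G+\mathcal D+C_q\nu,\\
E_T(F)&\geqslant I(H)+\tfrac14c_0\mathcal G-11T\mathcal D-C_q\nu .
\end{align*}
Since $T\geqslant16$, it follows that
\[
\Delta:=E_2(F)-E_{16}(F)\leqslant2\mathcal G+12T\mathcal D+C_q\nu .
\]
Lemma \ref{zoom} with $\tau=2$ and \eqref{constants} give
\[
E_T(F)-I(F)\leqslant\frac{c_0}{16}\Delta,\qquad
12T\big(E_{b_1^2/8}(F)-I(F)\big)\leqslant\frac{c_0}{16}\Delta .
\]
Consequently
\[
\Psi_{b_1^2/8}(F)\geqslant E_T(F)-\frac{c_0}8\Delta\geqslant I(H)-12T\mathcal D-C_q\nu .
\]
Here the terms in $\mathcal G$ cancel, and we used $c_0<1/6$.
\end{proof}

\subsection{The Jensen inequality}

\begin{thm}\label{jensen}
Consider a multilevel system with ratio $b_1$ and separation $q$. For every $H\in\E_{\delta_0^2/8}$ and all coefficients,
\[
\int\log^+\Big|H+\sum_{j,a}\alpha_{j,a}g_{j,a}\Big|
\geqslant\Psi_{\delta_0^2/8}(H)-C_q\sum_{j,a}\delta_j^{-d}\min(1,|\alpha_{j,a}|).
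\]
\end{thm}

\begin{proof}
Let $H_j$ be $H$ plus the levels $0,\dots,j-1$, and put $\delta_{L+1}=b_1\delta_L$. Then $H_j\in\E_{\delta_j^2/8}$. Lemma \ref{step}, rescaled by $\delta_j$, and the monotonicity of $\Psi_\tau$ give
\[
\Psi_{\delta_{j+1}^2/8}(H_{j+1})\geqslant\Psi_{\delta_j^2/8}(H_j)-C_q\delta_j^{-d}\sum_{a\in X_j}\min(1,|\alpha_{j,a}|).
\]
Sum over $j$ and use $\Psi_\tau\leqslant I$.
\end{proof}

\section{Theory}
\label{s5}

\subsection{Stability properties}

We first localize Theorem \ref{jensen} with a Gaussian window. The result says that sparse fine levels cannot erase a coarse function. Write $m=m_{1,0}$.

\begin{lem}\label{local}
There is $b_0=b_0(d)$ with the following property. Consider a multilevel system with ratio $b_0$, separation $q$, packing constant at most $A$, and $\delta_0\geqslant b_0$. Let $K\geqslant C_qA$ and suppose that $m(\Theta)\leqslant e^K$. Let $H$ be entire, with
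\[
|H(z)|\leqslant e^{K+2|z|^2}\ \text{ for all }z,\qquad
|H(z_*)|\geqslant1\ \text{ for some }|z_*|^2\leqslant K .
\]
Then $m(H+F)\geqslant e^{-CK}$.
\end{lem}

\begin{proof}
We take $b_0\geqslant2b_1$. Lemma \ref{psh}, applied to $\log|H|-(1+50d)K$ with $\rho=\sqrt K$, shows that the mean of $\log|H|$ over $[-\sqrt K,\sqrt K]^d$ is at least $-CK$. So there is $M=M(d)>0$ such that the window $w(z)=e^{MK-4z\cdot z}$ satisfies
\[
I(wH)\geqslant K^{1+d/2}.
\]
Moreover,
\[
\log|wH(x+iv)|\leqslant(M+1)K-2|x|^2+6|v|^2 .
\]
Hence $wH\in\E_6$ and $S_6(wH)(x)\leqslant((M+1)K-\frac32|x|^2)_+$, so that $E_6(wH)\leqslant CK^{1+d/2}$. By Lemma \ref{zoom} we can choose $b_0(d)$ so large that
\begin{equation}\label{start}
\Psi_{b_0^2/8}(wH)\geqslant\tfrac12K^{1+d/2}.
\end{equation}

Completing squares shows that $wF$ is again a multilevel Gaussian sum. Its shape parameters are $\tilde\delta_j=(\delta_j^2+4)^{1/2}\in[\delta_j,2\delta_j]$, and its centers are $a\delta_j^2/\tilde\delta_j^2$. It therefore has ratio $b_1$ and separation $q/2$. Its coefficients satisfy
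\[
|\tilde\alpha_{j,a}|\leqslant e^{MK-3|a|^2}|\alpha_{j,a}| .
\]

We estimate $\sum\tilde\delta_j^{-d}\min(1,|\tilde\alpha_{j,a}|)$. The terms with $|a|^2\leqslant(M+1)K$ contribute at most $CAK^{d/2}$, by the definition of $A$. For the other terms, note that $\Theta\geqslant c|\alpha_{j,a}|$ and $|x|^2\leqslant2|a|^2+2$ on $B_{j,a}$. Thus
\[
\min(1,|\tilde\alpha_{j,a}|)\leqslant|\tilde\alpha_{j,a}|^{1/2}
\leqslant Ce^{-K/2}\inf_{x\in B_{j,a}}\Theta(x)^{1/2}e^{-|x|^2/2}.
\]
By \eqref{e1}, these terms contribute at most $CAe^{-K/2}m(\Theta)^{1/2}\leqslant CA$.

Theorem \ref{jensen} and \eqref{start} now give
\[
I\big(w(H+F)\big)\geqslant\tfrac12K^{1+d/2}-C_qAK^{d/2}\geqslant\tfrac14 ,
\]
provided $K/A$ is large enough. Since $\log^+t\leqslant2\sqrt t$, the left side is at most $2e^{MK/2}m(H+F)^{1/2}$. The lemma follows.
\end{proof}

From now on $b_0$ is the constant of Lemma \ref{local}. We come to the main result.

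\begin{thm}\label{stab}
Let $1\leqslant p<\infty$. For every multilevel system with ratio $b_0$, separation $q$ and packing constant $A$, and for all coefficients,
\[
e^{-C_{p,q}A}\|\alpha\|_p\leqslant\Big\|\sum_{j,a}\alpha_{j,a}g_{j,a}\Big\|_{L_p(\R^d)}\leqslant C_pA^{1-1/p}\|\alpha\|_p .
\]
\end{thm}

\begin{proof}
The upper bound is \eqref{e3}. For the lower bound we show that, if $K\geqslant C_qA$, then every coefficient satisfies
\begin{equation}\label{coef}
|\alpha_{j,a}|\leqslant e^{-K/2}m_{\delta_j,a}(\Theta)+e^{CK}m_{\delta_j,a}(F).
\end{equation}
By translation, dilation and homogeneity we may take $a=0$, $\delta_j=1$ and $|\alpha_{j,0}|=1$. We may also assume $m(\Theta)\leqslant e^{K/2}$, since otherwise \eqref{coef} is clear.

Let $H$ be the part of $F$ on the levels $k\leqslant j$. On these levels $\delta_k\leqslant1$, so
\[
\sum_{k\leqslant j}\sum_{a\in X_k}|\alpha_{k,a}|e^{-\delta_k^2|a|^2/2}
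\leqslant e^{1/2}\inf_{|x|\leqslant1}\Theta(x)\leqslant Cm(\Theta)\leqslant Ce^{K/2}.
\]
With \eqref{elem} this gives $|H(z)|\leqslant Ce^{K/2+2|z|^2}\leqslant e^{K+2|z|^2}$. It also shows that the levels $k<j$ contribute at most $Ce^{K/2+|v|^2/8}$ at the point $iv$.

Apply Lemma \ref{ingham} to level $j$, with $x=0$ and $|v_0|=\sqrt K-\rho_q$. For $K\geqslant C_q$ we find $v$ with $\frac34K\leqslant|v|^2\leqslant K$ and
\[
|H(iv)|\geqslant\tfrac12e^{|v|^2}-Ce^{K/2+|v|^2/8}\geqslant1 .
\]
So Lemma \ref{local} applies to $H$ and the levels $k>j$. (If there are no such levels, use one finer Gaussian with coefficient zero.) It gives $m(F)\geqslant e^{-CK}$, which proves \eqref{coef}.

Take weighted $\ell_p$ norms in \eqref{coef}. By \eqref{e2} and \eqref{e3},
\[
\|\alpha\|_p\leqslant C_pAe^{-K/2}\|\alpha\|_p+C_pA^{1/p}e^{CK}\|F\|_{L_p}.
\]
For $K=C_{p,q}A$ with a large constant, the first term on the right is at most $\|\alpha\|_p/2$. This proves the theorem.
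\end{proof}

\begin{cor}\label{cond}
Consider a multilevel system with ratio $b_0$, and let $q\leqslant1$ be its largest admissible separation. Let $\kappa$ be the spectral condition number of the Gram matrix of its $L_2$-normalized Gaussians. Then \eqref{main} holds. In particular, $\kappa$ is bounded on a family of such systems if and only if $A$ and $1/q$ are bounded.
\end{cor}

\begin{proof}
The upper bounds follow from Theorem \ref{stab} and \eqref{Alog}. The extreme eigenvalues satisfy $\lambda_{\min}\leqslant1\leqslant\lambda_{\max}$. Two normalized Gaussians of level $j$ have inner product $e^{-\delta_j^2|a-a'|^2/2}$, so $\lambda_{\min}\leqslant q^2$.

Let $\psi$ be the indicator function of $B(x,2r)$. If $|a-x|\leqslant r$ and $\delta_j^{-1}\leqslant r$, its inner product with the normalized $g_{j,a}$ is at least $c\delta_j^{-d/2}$. The squares of all these inner products sum to at most $\lambda_{\max}\|\psi\|_{L_2}^2$. Hence $\lambda_{\max}\geqslant cA$.
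\end{proof}

The same bound holds for least squares on scattered data that resolve the system.

\begin{cor}\label{ls}
For a system as in Theorem \ref{stab}, let $\R^d$ be partitioned into countably many measurable cells $V_k$ with sites $x_k\in V_k$. Suppose that
\[
\operatorname{diam}V_k\leqslant\eta\,(\delta_j^{-1}+|x_k-a|)\qquad\text{for all }k,\ j\text{ and }a\in X_j .
\]
If $\eta\leqslant e^{-C_qA}$, then the matrix $\big(|V_k|^{1/2}\delta_j^{d/2}g_{j,a}(x_k)\big)$ has condition number at most $e^{C_qA}$.
\end{cor}

\begin{proof}
For $\eta\leqslant1/10$ and $x\in V_k$, the mean value theorem gives
\[
|g_{j,a}(x)-g_{j,a}(x_k)|\leqslant C\eta e^{-\delta_j^2|x-a|^2/4}.
\]
So the step function with values $F(x_k)$ differs from $F$ by at most $C\eta\Theta$. Now use \eqref{e3} and Theorem \ref{stab} with $p=2$.
\end{proof}

\subsection{Error estimates from below}

By the proof of Corollary \ref{cond}, a bound on the condition numbers of the individual levels implies a lower bound on $q$. The next theorem therefore applies to every scheme with ratio $b_0$ that keeps its levels well conditioned.

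\begin{thm}\label{sat}
Let $0\neq f\in\mathcal N_\delta$. There is $c_{f,\delta}>0$ such that, for every multilevel system with ratio $b_0$, separation $q$ and $\delta_0\geqslant b_0\delta$, and for all coefficients,
\[
\|f-F\|_{L_2(\R^d)}\geqslant c_{f,\delta}\,e^{-C_qA}\geqslant c_{f,\delta}\,(n+1)^{-C_q'} .
\]
\end{thm}

\begin{proof}
We may assume that $\delta=1$ and $f(0)=1$, and also that $\|f-F\|_{L_2}\leqslant\|f\|_{L_2}$. By H\"older's inequality, \eqref{e3} and Theorem \ref{stab},
\[
m(\Theta)\leqslant C\|\Theta\|_{L_2}\leqslant e^{C_qA}\|f\|_{L_2}.
\]
In view of \eqref{native}, Lemma \ref{local} applies to $H=-f$ with $z_*=0$ and $K=C_qA+C_f$. Hence $\|f-F\|_{L_2}\geqslant c\,m(f-F)\geqslant ce^{-CK}$. The last inequality of the theorem follows from \eqref{Alog}.
\end{proof}

\begin{rem}
The exponential estimate in \cite[Theorem 5.4]{XL} concerns one leaf of a tree and contains the residual at the data sites as a separate term. Theorem \ref{sat} does not contradict it. It shows that, for the global sums considered here, no adaptive choice of centers makes the total error exponentially small in a power of $n$.
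\end{rem}

\subsection{Interpolation for the heat equation}

The case $p=1$ has a dual form, which is the analog of the theorems of Carleson \cite{Car} and Garnett \cite{Gar}.

\begin{thm}\label{heat}
Let $\delta_{j+1}\geqslant b_0\delta_j>0$ for $j\in\mathbb Z$, and let $X_j\subset\R^d$ be countable. The following are equivalent.
\begin{enumerate}
\item Every bounded family of values at the points $(a,1/(4\delta_j^2))$, $a\in X_j$, is attained by a bounded solution of $\partial_tu=\Delta u$ on $\R^d\times(0,\infty)$.
\item The sets $\delta_jX_j$ are $q$-separated for a common $q>0$, and $A<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
The bounded solutions are the Gauss--Weierstrass integrals of functions $\psi\in L_\infty$. Their values at the given points are $\pi^{-d/2}\delta_j^d\int\psi g_{j,a}$. By duality, (1) is equivalent to an inequality $\|\alpha\|_1\leqslant B\|F\|_{L_1}$ for finitely supported $\alpha$. So (2) implies (1) by Theorem \ref{stab}.

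Conversely, assume this inequality. Separation follows from $\|g_{j,a}-g_{j,a'}\|_{L_1}\leqslant C\delta_j^{1-d}|a-a'|$. Take finitely many indices with $|a-x_0|\leqslant r$ and $\delta_j^{-1}\leqslant r$, and let $\Sigma$ be the sum of their numbers $\delta_j^{-d}$. Average over all coefficients $\pm1$, and then apply the Cauchy--Schwarz inequality with the weight $(1+|x-x_0|/r)^{d+1}$. This gives
\[
\Sigma\leqslant B\int\Big(\sum g_{j,a}^2\Big)^{1/2}\leqslant CB(\Sigma r^d)^{1/2}.
\]
Hence $A\leqslant CB^2$.
\end{proof}

\section{Examples}
\label{s6}

\subsection{Refinement towards a singular set}

Let $b\geqslant b_0$ be an integer, and consider a finite tree of $b$-adic subcubes of $[0,1]^d$. Each node of generation $j$ carries at most $n_c$ Gaussians with shape parameter $\delta_j=\gamma b^j$ and centers in the node. Suppose that the resulting system has separation $q$. Covering a ball by nodes of the first generation that counts in $A$, we get
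\[
A\leqslant C_\gamma n_c\max_P\frac1{|P|}\sum_{P'\subseteq P}|P'|,
\]
where $P$ and $P'$ run over the nodes. The quantity under the maximum is the mean depth of the subtree below $P$.

Suppose that every node has $\mathcal O(b^{ks})$ descendants $k$ generations below it, with $s<d$. This is the case for refinement towards points, curves of positive codimension or Lipschitz interfaces. Then the mean depths are bounded. By Corollary \ref{cond}, the condition number of the entire system remains bounded however far the refinement is continued.

\subsection{Full refinement}

The exponential dependence on $A$ cannot be improved. Put $\varphi_a=\pi^{-d/2}q^dg_{1,a}$ and $\sigma=\sum_{a\in q\mathbb Z^d}\varphi_a$. By Poisson summation, we can fix $q=q(d)$ so small that $\|1-\sigma\|_{L_\infty}+\|\nabla\sigma\|_{L_\infty}\leqslant1/4$.

Let $Pf=\sum_af_a\varphi_a$, where $f_a$ is the mean of $f$ over $a+[0,q]^d$. Since $f-Pf=(1-\sigma)f+\sum_a(f-f_a)\varphi_a$, the Poincar\'e inequality gives
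\[
\|f-Pf\|_{L_2}+\|\nabla(f-Pf)\|_{L_2}\leqslant\tfrac14\|f\|_{L_2}+C\|\nabla f\|_{L_2}.
\]
Let $\delta_j=b^j$, let $P_j$ be $P$ rescaled by $\delta_j$, and put $\|f\|_{(j)}=\|f\|_{L_2}+\delta_j^{-1}\|\nabla f\|_{L_2}$. For large $b$ we obtain $\|f-P_jf\|_{(j)}\leqslant\frac12\|f\|_{(j-1)}$.

So $g_{1,0}$ lies within distance $C2^{-L}$ of a finite sum of Gaussians from the levels $1,\dots,L$. The system formed by these Gaussians and $g_{1,0}$ has $A\leqslant CL$ and $\kappa\geqslant c4^L$. Every one of its levels has a bounded condition number.

\section{Conclusions}
\label{s7}

For multilevel Gaussians with a sufficiently large ratio between levels, uniform stability is equivalent to separation together with Carleson's packing condition, in every dimension. The packing constant controls both sides of the trade-off between stability and accuracy. The condition number is at most $e^{C_qA}$, and the error for a target in the native space of a wide Gaussian is at least a constant times $e^{-C_qA}$. For fixed separation, both bounds are polynomial in the number of Gaussians.

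The large ratio is what makes the defect of one level negligible at the next. We have not proved the results for small ratios such as $2$, or for shape parameters that vary freely from center to center. The proof depends on the growth of Gaussians in imaginary directions, so it does not apply to inverse multiquadrics.

\end{document}
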